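# Next-token classification: Separability and storage capacity in recurrent sequence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-context binary classification when each label is first a prediction target and then part of the context. A $d\times d$ readout is trained with the next-token loss on the state of a frozen recurrent backbone. The backbone may be linear attention, attention with decay, the delta rule, or online logistic regression. Since the features depend on earlier labels, the classical theory of separability does not apply. When the number and length of the sequences grow in proportion to $d$, we prove that the training loss and the law of the test logit are determined by a convex variational problem. This problem also gives a sharp boundary between a phase in which the maximum likelihood estimator exists and a phase in which the training loss vanishes. For long sequences of random labels the boundary is universal: every backbone in our class stores $2.5558\ldots$ labels per weight, in place of Cover's $2$. For linear attention with a logistic teacher, the long-sequence boundary is the Candès–Sur formula with one additional variable.

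## 1 Introduction

Sequence models can solve new tasks from examples in their prompt (Brown et al., 2020). They acquire this ability, in-context learning (ICL), by next-token training: every token is predicted from its past and then joins the context of later tokens.

Solvable models of ICL usually simplify this procedure. Lu et al. (2025) obtained exact learning curves for linear attention trained on one held-out query per prompt, so that the training examples are independent. Letey et al. (2026) allow correlations within a prompt, and also keep one target per prompt.

Rysmakhanov et al. (2026) brought this programme to classification. Using a heuristic cavity argument, they derived the law of the test logit and the number of prompts below which the training data become separable. Separability has no counterpart in regression, and it decides whether unregularised training has a solution at all. For random labels the threshold is two labels per weight (Cover, 1965; Gardner, 1988). For a logistic teacher it is given by Candès and Sur (2020); see also Sur and Candès (2019) and Koriyama and Bellec (2025).

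These results concern independent examples, or features chosen independently of the labels. In next-token training, changing one label changes all later features of its sequence. Such feedback biases least squares (Nickell, 1981; Stambaugh, 1999), even to leading order when there are many regressors (Mikusheva and Sølvsten, 2024). Simulations also show that it changes the capacity of a perceptron trained on a single bit sequence (Schröder et al., 1996). We know of no exact theory of logistic regression or separability under feedback of this kind.

Here we give such a theory for a class of nonlinear recurrent models, with the following findings.

- A convex variational problem determines the training loss and the test logit, for every backbone in the class and every positive ridge.
- Its homogeneous part determines the exact boundary for the existence of a bounded maximum likelihood estimator.
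- On long sequences of random labels, this boundary tends to $2.5558\ldots$ labels per weight, whatever the backbone.
- For linear attention we find the long-sequence boundary at every teacher temperature. It is always larger than the boundary for independent examples.

The proofs combine Gaussian conditioning (Bolthausen, 2014) with Gordon's inequality (Gordon, 1985; Stojnic, 2013; Thrampoulidis et al., 2015), in the several-matrix form of Dhifallah and Lu (2021) and Akhtiamov et al. (2024). The constraint in our variational problem is an operator analogue of the Wasserstein bound of Montanari and Zhou (2022).

## 2 Data and model setup

**Data generation.** We use the data model of Rysmakhanov et al. (2026), with labels in $\{\pm1\}$. Each of $n$ independent sequences has a task $w$, uniform on the unit sphere of $\mathbb R^d$. Given $w$, its $\ell$ tokens are independent, with

$$x_i\sim\mathcal N(0,I_d),\qquad \mathbb P(y_i=1\mid x_i,w)=\sigma(\beta w^\top x_i).$$

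Here $\sigma$ is the sigmoid and $\beta\ge0$. The case $\beta=0$ gives random labels. Put $z_i=y_ix_i$ and $t_i=i/\ell$. Then $z_i$ is the sum of $Sw$ and an independent standard Gaussian vector in $w^\perp$, where $S$ has density $2\sigma(\beta s)e^{-s^2/2}/\sqrt{2\pi}$.

**Model and estimator.** The backbone maintains the state

$$v_i=\frac1\ell\sum_{i'<i}k(t_i,t_{i'})\,g(z_{i'}^\top v_{i'})\,z_{i'}, \tag{1}$$

and the logit for $y_i$ is $x_i^\top Av_i$. We assume that $k\in C^1([0,1]^2)$ with $k(t,t)>0$, and that $g\in C^1(\mathbb R)$ has bounded derivative and $g(0)>0$. This includes the following backbones.

| Backbone | $k(t,s)$ | $g(r)$ |
|---|---|---|
| Causal linear attention (Katharopoulos et al., 2020) | $1$ | $1$ |
| Attention with decay (Sun et al., 2023) | $e^{-\nu(t-s)}$ | $1$ |
| Delta rule (Schlag et al., 2021) | $1$ | $1-r$ |
| Online logistic regression, a form of test-time training (Sun et al., 2024) | $1$ | $\sigma(-r)$ |

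The first row is the reduced model of Rysmakhanov et al. (2026) with centred labels, applied at every position.

**Optimal parameters given a training batch.** The readout minimises

$$F_\lambda(A)=\frac1{n\ell}\sum_{\mu=1}^n\sum_{i=1}^\ell L(z_{\mu i}^\top Av_{\mu i})+\frac{\lambda}{2d}\|A\|_F^2,\qquad L(r)=\max_{0\le u\le1}\{H(u)-ur\}. \tag{2}$$

The function $H$ is continuous and concave, with $H(0)=0$. The binary entropy gives the logistic loss $\log(1+e^{-r})$. The choice $H=0$ gives the loss $(-r)_+$, and we mark quantities built from it with a superscript $0$.

**Asymptotic assumptions.** We let $d\to\infty$ with $\ell/d\to\alpha$ and $d/n\to\kappa$, both in $(0,\infty)$. The number of labels per weight tends to

$$\tau=\lim n\ell/d^2=\alpha/\kappa .$$

## 3 High-dimensional characterisation

The order parameters of a readout are

$$a(A)=\operatorname{tr}A/d,\qquad b(A)=\|A-a(A)I\|_F/\sqrt d .$$

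### 3.1 Limit of the backbone

Let $\mathcal H=\mathbb Re\oplus L^2[0,1]$. The unit vector $e$ stands for the task, and $L^2[0,1]$ for the new directions written into the state over time. We regard $\mathcal H$ as the first summand of

$$\mathcal K=\mathcal H\oplus L^2[0,1]\oplus\mathcal H .$$

Let $\mathbf G$ be an isonormal Gaussian process on $e^\perp\subset\mathcal K$, independent of $S$. The overlap of a fresh token with $\psi\in\mathcal K$ is modelled by

$$\zeta(\psi)=\langle e,\psi\rangle S+\mathbf G(\psi-\langle e,\psi\rangle e).$$

Norms and inner products of random variables are those of $L^2(\mathbb P)$. Since $\mathbb ES^2=1$, the map $\zeta$ is an isometry. We write $\zeta^*$ for its adjoint.

The limiting state $\varphi_t\in\mathcal H$ solves

$$\varphi_t=\int_0^tk(t,s)\,\zeta^*g_s\,ds+\alpha^{-1/2}k(t,\cdot)\,\|g_\cdot\|\,\mathbf 1_{[0,t)},\qquad g_t=g(\zeta(\varphi_t)). \tag{3}$$

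Picard iteration gives a unique bounded continuous solution. By Gaussian integration by parts, its $L^2$ component is $\alpha^{-1/2}\Phi(t,\cdot)\mathbf 1_{[0,t)}$, where

$$\Phi(t,s)=k(t,s)\|g_s\|+\int_s^tk(t,r)\,\mathbb E[g'(\zeta(\varphi_r))]\,\Phi(r,s)\,dr . \tag{4}$$

Because $g(0)>0$, the norm $\|g(\zeta(\varphi))\|$ is bounded below on bounded sets of $\varphi$. Thus $\Phi$ is continuous and $\Phi(t,t)>0$. We put $\hat g_t=g_t/\|g_t\|$, and $U^\perp=U-\langle U,\hat g_t\rangle\hat g_t$ for a random variable $U$.

### 3.2 Finite-sample results: order parameters and test logit

Define the effective loss at time $t$ by

$$\Psi_t(\psi,\eta,c)=\sup_{0\le U\le1}\Big\{\mathbb E\big[H(U)-U(\zeta(\psi)+\eta\hat g_t)\big]-c\|U^\perp\|\Big\}. \tag{5}$$

The random variable $U$ may use additional independent randomness. The function $\Psi_t$ is nonnegative, convex, $1$-Lipschitz in each argument, and nonincreasing in $c$. For $c\ge0$, the minimax theorem gives

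$$\Psi_t(\psi,\eta,c)=\min\big\{\mathbb EL(\zeta(\psi)+\Xi):\ \langle\Xi,\hat g_t\rangle=\eta,\ \|\Xi^\perp\|\le c\big\}. \tag{6}$$

Here $\Xi$ is the change in a token's margin due to its presence in the training set.

Take $a\in\mathbb R$, $b\ge0$ and a Hilbert–Schmidt operator $\Delta:\mathcal H\to\mathcal K$, and set $B=(aI,0,bI)+\Delta$. Let $\Delta_1$ and $\Delta_2$ be the components of $\Delta$ in the first two copies of $L^2[0,1]$. Each has the form $(\Delta_jx)(t)=\langle\Delta_j(t),x\rangle$ with $\Delta_j(\cdot)\in L^2([0,1];\mathcal H)$. Define

$$\psi_t=B\varphi_t,\qquad \eta_t=\frac{\langle\Delta_1(t),\varphi_t\rangle}{\sqrt\alpha},\qquad c_t=\frac{\langle\Delta_2(t),\varphi_t\rangle}{\sqrt\alpha},$$

$$J(a,b,\Delta)=\int_0^1\Psi_t(\psi_t,\eta_t,c_t)\,dt,\qquad \mathcal C_\kappa=\{(a,b,\Delta):\|\Delta\|_{\rm HS}\le\sqrt\kappa\,b\}.$$

The functional $J$ is convex and continuous. It is therefore weakly lower semicontinuous, so the minimum below is attained. The ridge term makes the minimising pair $(a,b)$ unique.

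> **Result 1: Training loss and logit distribution.** Let $\lambda>0$ and let $\widehat A$ minimise $F_\lambda$. In probability,
> $$F_\lambda(\widehat A)\to\min_{\mathcal C_\kappa}\Big\{J(a,b,\Delta)+\frac\lambda2(a^2+b^2)\Big\},\qquad (a(\widehat A),b(\widehat A))\to(a,b),$$
> where $(a,b)$ is the minimising pair. Take a fresh sequence, $t\in(0,1]$ and $i=\lceil t\ell\rceil$. Then $(w^\top x_i,\ x_i^\top\widehat Av_i)$ converges in law to $(G_{\rm q},R)$, where
> $$R=a\,m_tG_{\rm q}+\sqrt{V_t}\,G,\qquad m_t=\langle e,\varphi_t\rangle,\qquad V_t=(a^2+b^2)\|\varphi_t\|^2-a^2m_t^2,$$
> and $G_{\rm q},G$ are independent standard Gaussians.

### 3.3 Finite-sample results: separability

We now remove the ridge. With the convention $\inf\emptyset=\infty$, define

$$\kappa_c=\inf\{\|\Delta\|_{\rm HS}^2:\ J^0(a,1,\Delta)=0\text{ for some }a\in\mathbb R\},\qquad \tau_c=\alpha/\kappa_c . \tag{7}$$

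> **Result 2: Ridgeless solution existence boundary.** Let $L$ be the logistic loss.
>
> (i) If $\tau>\tau_c$, then with high probability every $A\neq0$ gives a negative margin to some training token. The objective $F_0$ has a unique minimiser, of Frobenius norm $O(\sqrt d)$, and $\min F_0\to\inf_{\mathcal C_\kappa}J>0$ in probability.
>
> (ii) If $\tau<\tau_c$, then $\inf F_0\to0$ in probability. Some readout therefore fits all but a vanishing fraction of the labels. For each fixed $M$, with high probability $F_0$ has no minimiser of norm at most $M\sqrt d$.

For long sequences the boundary is explicit. With $G$ a standard Gaussian independent of $S$, put

$$q(\beta)=\min_{m,x\in\mathbb R}\Big\{\mathbb E(G-mS-x)_+^2+x^2\Big\}. \tag{8}$$

> **Result 3: Storage capacity on long sequences.**
>
> (i) For $\beta=0$ and every backbone (1),
> $$\lim_{\alpha\to\infty}\tau_c=\frac1{q(0)}=\frac1{\mathbb P(G>x_*)}=2.5558\ldots,$$
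> where $x_*=0.2760\ldots$ solves $x=\mathbb E(G-x)_+$.
>
> (ii) For linear attention and every $\beta\ge0$, $\ \lim_{\alpha\to\infty}\tau_c=1/q(\beta)$.

The three results are proved in Appendices A, B and C.

## 4 Findings

**Cover's bound fails under next-token training.** Suppose $N=\tau d^2$ random labels are independent of their feature vectors in $\mathbb R^{d^2}$. Linear rules realise at most $2\sum_{j<d^2}\binom{N-1}j$ labellings (Cover, 1965). For $\tau>2$ this is an exponentially small fraction of all labellings, so every rule misclassifies a positive fraction of the labels.

Results 2 and 3 show that a causal model on long sequences drives its training loss to zero for every $\tau<2.5558\ldots$. This happens although each label is a fair coin, independent of everything the model sees when predicting it.

**Source of the extra capacity.** With independent examples, correcting unit Gaussian margins by a random variable $\Xi$ costs $\mathbb E\Xi^2$ weights per label. Appendix C shows that the cost under next-token training is

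$$\mathbb E\Xi^2-\tfrac12(\mathbb E\Xi)^2 .$$

A shift common to all margins is thus obtained at half price. The construction that attains this cost uses a negative multiple of the identity, which is then largely cancelled on the training states. Later states contain $z_i$, so the cancellation leaves a positive term in the margin of token $i$. Only the short-time behaviour of the state enters, which explains why $k$ and $g$ drop out of Result 3(i).

**Location of the critical batch size.** Setting $x=0$ in (8) gives the threshold of Candès and Sur (2020). It is also the long-context limit of the boundary predicted by Rysmakhanov et al. (2026). The objective in (8) has negative $x$-derivative at $x=0$. At every temperature, next-token training on long sequences therefore needs strictly more labels before its ridgeless solution exists.

**Calibration and noise.** For linear attention at $t=1$, we have $m_1=\mathbb ES$ and

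$$V_1=\frac{a^2+b^2}{\alpha}+b^2(\mathbb ES)^2 .$$

This has the form found by Rysmakhanov et al. (2026): a scaled teacher logit, context noise, and noise from anisotropy. Result 1 shows that the decomposition survives feedback and nonlinear backbones. The values of $a$ and $b$, and hence the calibration curve $\mathbb E[\sigma(\beta G_{\rm q})\mid R]$, are now set by the variational problem.

## 5 Beyond the present model

The backbone is frozen and the covariates are Gaussian. Softmax attention has no state of the form (1) and is not covered.

Below the boundary we prove that the training loss and the fraction of errors vanish. We do not prove that every single label can be fitted.

Result 3 takes $\alpha\to\infty$ after $d\to\infty$. At finite $\alpha$, or with $\beta>0$ and other backbones, the boundary is given by (7), which we have not reduced to closed form.

## 6 Conclusion

We have characterised next-token classification on a recurrent state, including the boundary at which unregularised training loses its bounded solution. Reusing targets as context changes this boundary at leading order. On long sequences it replaces Cover's constant by a larger one, shared by every backbone considered. Whether the same constant governs models with a trained backbone remains open.

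## A Derivation of Result 1

We cut each sequence into $K$ chunks, take $d\to\infty$, and then take $K\to\infty$. Constants $C$ do not depend on $K$ unless subscripted. Terms $o(1)$ vanish in probability.

**Lemma 1.** *Let $\Lambda_1,\dots,\Lambda_n$ be independent positive semidefinite $d\times d$ matrices with orthogonally invariant laws. If $\max_\mu\operatorname{tr}\Lambda_\mu\le\varepsilon$ with high probability, then $\|\sum_\mu\Lambda_\mu\|_{\rm op}\le C\varepsilon$ with high probability.*

*Proof.* Condition on the spectra. For a fixed unit vector $x$ and a uniform unit vector $o$, we have $\mathbb Ee^{d(x^\top o)^2/4}\le\sqrt2$. Convexity gives $\mathbb Ee^{d\,x^\top\Lambda_\mu x/(4\varepsilon)}\le\sqrt2$. Apply Markov's inequality to the sum over $\mu$, and take a union bound over a $1/4$-net with $9^d$ points. ∎

**Step 1. Chunking the backbone.** Chunk $j$ consists of the times in $((j-1)/K,j/K]$. For these times write $\underline t=(j-1)/K$, and put

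$$k^K(t,s)=k(\underline t,\underline s)\,\mathbf 1\{\underline s<\underline t\}.$$

A superscript $K$ indicates that $k$ is replaced by $k^K$. The state $v_i^K$ is constant on each chunk and depends only on earlier chunks.

Applying Gronwall's inequality to (3) gives $\|\varphi_t^K-\varphi_t\|+\|\hat g^K_t-\hat g_t\|\le CK^{-1/2}$. By (5),

$$|J^K-J|\le CK^{-1/2}(|a|+b)\quad\text{on }\mathcal C_\kappa . \tag{9}$$

We claim that, with high probability, for all sequences and positions,

$$\|v_i\|+\|v_i^K\|\le C,\qquad \|v_i-v_i^K\|^2\le C/K. \tag{10}$$

The token matrix of every sequence has operator norm at most $C\sqrt\ell$ with high probability. Hence, for all coefficients $\xi_i$,

$$\Big\|\frac1\ell\sum_i\xi_iz_i\Big\|^2\le\frac C\ell\sum_i\xi_i^2 .$$

If $p_i$ depends only on earlier tokens, then $(z_i^\top p_i)^2$ is conditionally distributed as $\|p_i\|^2\chi_1^2$. Take $p=v$, $v^K$ or $v-v^K$, stopped when its norm first exceeds a large constant. By Burkholder's inequality, all partial sums of $\ell^{-1}[(z_i^\top p_i)^2-\|p_i\|^2]$ are $o(1)$, outside an event of probability $O(d^{-2})$ per sequence.

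It follows that $\|v_i\|^2\le C+C\ell^{-1}\sum_{i'<i}\|v_{i'}\|^2$, and likewise for $v^K$. Gronwall's inequality gives the first bound in (10), so the stopping never occurs. Next, $|k-k^K|\le C/K$ on chunks before the current one, and $|k-k^K|\le C$ on the current one. Therefore

$$\|v_i-v_i^K\|^2\le\frac C\ell\sum_{i'<i}\|v_{i'}-v_{i'}^K\|^2+\frac CK+o(1),$$

and Gronwall's inequality gives the second bound.

**Step 2. Uniform comparison of the losses.** Let $p_{\mu i}$ denote either $v_{\mu i}$ or $v_{\mu i}-v^K_{\mu i}$. Let $\varepsilon$ be the corresponding bound on $\|p_{\mu i}\|^2$ in (10).

The matrices $\ell^{-1}\sum_ip_{\mu i}p_{\mu i}^\top$ are independent and orthogonally invariant. By Lemma 1, $\sum_{\mu,i}\|Ap_{\mu i}\|^2\le C\varepsilon d^2$ whenever $\|A\|_F=\sqrt d$.

For deterministic $p$ we have $\mathbb Ee^{\theta|z^\top p|}\le e^{\theta\|p\|+\theta^2\|p\|^2/2}$. Use the resulting supermartingale and a union bound over a $1/2$-net of the sphere $\|A\|_F=\sqrt d$, with $5^{d^2}$ points. With high probability, every point of the net satisfies

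$$\sum_{\mu,i}|z_{\mu i}^\top Ap_{\mu i}|\le\sum_{\mu,i}\|Ap_{\mu i}\|+\frac\theta2\sum_{\mu,i}\|Ap_{\mu i}\|^2+\frac{3d^2}\theta .$$

Choose $\theta=\varepsilon^{-1/2}$. The left side is a seminorm in $A$, so the bound extends from the net to the sphere at the cost of a factor two. Thus, for all $A$,

$$\frac1{n\ell}\sum_{\mu,i}|z_{\mu i}^\top Av_{\mu i}|\le C\frac{\|A\|_F}{\sqrt d},\qquad |F_\lambda(A)-F^K_\lambda(A)|\le\frac C{\sqrt K}\frac{\|A\|_F}{\sqrt d}. \tag{11}$$

**Step 3. Conditioning.** Fix one sequence. Let $Z_j$ be the token matrix of chunk $j$, with $m=\ell/K+O(1)$ rows, and let $v^K_{(j)}$ be the state on this chunk.

We build orthonormal vectors $W^0=w,W^1,\dots,W^K$. Let $P_j$ be the projection onto the span of $W^0,\dots,W^{j-1}$, which will contain $v^K_{(j)}$. For chunk $j$:

1. Reveal $Z_jP_j$. This determines $\mathbf g=g(Z_jv_{(j)}^K)\in\mathbb R^m$.
2. Reveal $\xi_j=P_j^\perp Z_j^\top\mathbf g/\|\mathbf g\|$, which is standard Gaussian in the range of $P_j^\perp$.
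3. Set $W^j=\xi_j/\|\xi_j\|$.

Later states depend on $Z_j$ only through $Z_j^\top\mathbf g$. So, conditionally on everything revealed in all chunks,

$$Z_j=Z_jP_j+\frac{\mathbf g}{\|\mathbf g\|}\xi_j^\top+P_{\mathbf g}^\perp\widetilde Z_jP_j^\perp, \tag{12}$$

where the $\widetilde Z_j$ are independent standard Gaussian matrices.

Identify $W^0$ with $e$, and $W^j$ with $e_j=\sqrt K\,\mathbf 1_{\text{chunk }j}$. Given earlier chunks, the rows of $Z_j(W^0,\dots,W^{j-1})$ are independent copies of $(\zeta(e),\zeta(e_1),\dots,\zeta(e_{j-1}))$.

We now use induction on $j$ and the law of large numbers. The coordinates of $Z_j^\top\mathbf g/\ell$ converge to those of

$$K^{-1}\zeta^*g^K_t+\alpha^{-1/2}\|g^K_t\|\,\mathbf 1_{\text{chunk }j},\qquad t\in\text{chunk }j .$$

Hence the coordinates of $v^K_{(j)}$ converge to those of $\varphi^K_t$, which we denote by $\varphi_{(j)}$. The summands have moments of all orders, so the convergence is uniform over the $n$ sequences.

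**Step 4. Gaussian comparison.** We use the following theorem of Gordon (1985). Let $X_{A,u}$ and $Y_{A,u}$ be centred Gaussian arrays with equal variances. Suppose that $\mathbb EY_{A,u}Y_{A',u'}-\mathbb EX_{A,u}X_{A',u'}$ is nonpositive for $A=A'$ and nonnegative otherwise. Then, for every deterministic array $E$, $\min_A\max_u(Y+E)$ stochastically dominates $\min_A\max_u(X+E)$. The statement extends to compact index sets by continuity.

By (2), $F^K_\lambda(A)$ is a maximum over $u\in[0,1]^{n\ell}$. For each sequence and chunk, write

$$f=Av^K_{(j)},\qquad \tilde f=P_j^\perp f,\qquad \tilde u=P_{\mathbf g}^\perp u_{(j)} .$$

With new independent standard Gaussians $\gamma\in\mathbb R$, $h\in\mathbb R^d$ and $G\in\mathbb R^m$ for each term, set

$$Y=\sum_{\mu,j}\big[\tilde u^\top\widetilde Z_j\tilde f+\gamma\|\tilde u\|\|\tilde f\|\big],\qquad X=\sum_{\mu,j}\big[\|\tilde u\|\,h^\top\tilde f+\|\tilde f\|\,G^\top\tilde u\big].$$

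The difference of their covariances is

$$\sum_{\mu,j}\big(\|\tilde u\|\|\tilde u'\|-\tilde u^\top\tilde u'\big)\big(\|\tilde f\|\|\tilde f'\|-\tilde f^\top\tilde f'\big).$$

This is nonnegative, and it vanishes if $A=A'$ or $u=u'$. Gordon's theorem therefore applies in both orders. On a ball $\|A\|_F\le M\sqrt d$, the terms containing $\gamma$ contribute $o(1)$ after division by $n\ell$.

Let $\widetilde F$ be the objective in which $X$ replaces the terms $\tilde u^\top\widetilde Z_j\tilde f$. We obtain two transfer statements, valid for all $\lambda\ge0$.

- **(T1)** A high-probability lower bound for $\min\widetilde F$ over a deterministic compact subset of the ball also holds for $\min F^K_\lambda$ over that subset, up to $o(1)$.
- **(T2)** A high-probability upper bound for $\min\widetilde F$ over the ball also holds for $\min F^K_\lambda$, up to $o(1)$.

For (T2), exchange the minimum and maximum in the convex–concave original problem. Apply the theorem to $-Y$ and $-X$ with the indices exchanged, and use $\max\min\le\min\max$ for $\widetilde F$.

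We next simplify $\widetilde F$. Extend $W^0,\dots,W^K$ by Gram–Schmidt applied to the $K$ vectors $h$, obtaining $W'^1,\dots,W'^K$. The resulting $d\times(2K+1)$ frames $W_\mu$ are independent and uniformly distributed, by orthogonal invariance. Identify $W'^j$ with the copy of $e_j$ in the second summand of $\mathcal K$.

Put $\hat{\mathbf g}=\sqrt m\,\mathbf g/\|\mathbf g\|$. Up to errors $o(1)\|f\|$, the average loss of chunk $j$ in $\widetilde F$ is

$$\max_{u\in[0,1]^m}\Big\{\frac1m\sum_i\Big[H(u_i)-u_i\big((Z_jP_jf)_i+\|P_j^\perp f\|G_i+\eta\hat{\mathbf g}_i\big)\Big]-c\,\frac{\|P^\perp_{\mathbf g}u\|}{\sqrt m}\Big\}, \tag{13}$$

where $\eta=\sqrt{K/\alpha}\,f^\top W^j$ and $c=\sqrt{K/\alpha}\,f^\top W'^j$.

This is the empirical version of $\Psi^K_t(\psi,\eta,c)$. The vector $\psi$ has coordinates $x=W_\mu^\top f$ in the first two summands of $\mathcal K$, and a component of norm $y=\|(I-W_\mu W_\mu^\top)f\|$ in the third. Denote this value of $\Psi_t^K$ by $Kf_j(x,y)$. Then $f_j$ is convex, Lipschitz, and even in $y$.

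To compare (13) with $Kf_j$, we argue in both directions.

- Couple the empirical law of the rows optimally with its limit in Wasserstein-2 distance. Every $u$ then becomes an admissible $U$ in (5), which gives the upper bound.
- Given a nearly optimal $U$, draw each $u_i$ independently from the conditional law of $U$ given row $i$. The law of large numbers gives the lower bound at any fixed argument.

Both sides are Lipschitz and positively homogeneous in $(x,y)$ together with a weight multiplying $H$. A finite net on the unit sphere of these variables therefore makes the comparison uniform. The error for sequence $\mu$ is at most $\varepsilon_\mu(1+\|AW_\mu\|_F)$, where $n^{-1}\sum_\mu\varepsilon_\mu^2=o(1)$.

Lemma 1 gives $n^{-1}\sum_\mu\|AW_\mu\|_F^2\le C_KM^2$ on the ball. So $\widetilde F=\mathcal G+o(1)$ uniformly there, with

$$\mathcal G(A)=\frac1n\sum_{\mu,j}f_j\Big(W_\mu^\top AW_\mu\varphi_{(j)},\ \|(I-W_\mu W_\mu^\top)AW_\mu\varphi_{(j)}\|\Big)+\frac\lambda{2d}\|A\|_F^2 . \tag{14}$$

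**Step 5. Solving the problem on frames.**

**Lemma 2.** *Consider (14) with $\lambda>0$, independent uniform $d\times p$ frames, arbitrary vectors $\varphi_{(j)}\in\mathbb R^p$, and arbitrary convex Lipschitz functions $f_j(x,y)$ that are even in $y$. Then $\min\mathcal G$ converges in probability to the minimum of*

$$\sum_jf_j\big((aI+\Delta')\varphi_{(j)},\ \|(bI+\Delta'')\varphi_{(j)}\|\big)+\frac\lambda2(a^2+b^2) \tag{15}$$

*over $a\in\mathbb R$, $b\ge0$ and $p\times p$ matrices with $\|\Delta'\|_F^2+\|\Delta''\|_F^2\le\kappa b^2$. The minimiser $A^*$ of $\mathcal G$ satisfies $(a(A^*),b(A^*))\to(a,b)$ and $\|A^*\|_{\rm op}=o(\sqrt d)$.*

*Proof.* Mollifying $f_j$ at scale $\delta$ changes both objectives by $O(\delta)$. By strong convexity, it changes $(a,b)$ and $A^*/\sqrt d$ by $O(\sqrt\delta)$. We may thus assume that $f_j$ is smooth with bounded Hessian.

*Optimality conditions.* At a minimiser of (15), put

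$$T=-\sum_j\nabla_xf_j\,\varphi_{(j)}^\top,\qquad \Omega=\sum_j\frac{\partial_yf_j}{y}\,\varphi_{(j)}\varphi_{(j)}^\top\succeq0,$$

with the quotient extended continuously to $y=0$. The derivatives of (15) in $a,b,\Delta',\Delta''$ are

$$\lambda a-\operatorname{tr}T,\qquad \lambda b+\operatorname{tr}[(bI+\Delta'')\Omega],\qquad -T,\qquad (bI+\Delta'')\Omega .$$

Optimality on the cone means that the first vanishes, the second is at least $\sqrt\kappa$ times the joint norm of the last two, and the gradient is orthogonal to the minimiser.

If $b=0$, this forces $T=0$. If $b>0$, the last two derivatives cannot both vanish,ince orthogonality would then give $\lambda b^2=0$. So $(\Delta',\Delta'')$ is $-\theta$ times these derivatives for some $\theta>0$. It has norm $\sqrt\kappa\,b$, and the derivative in $b$ equals $\kappa b/\theta$. In both cases, with $D=(I+\theta\Omega)^{-1}$,

$$\lambda a=\operatorname{tr}T,\qquad \Delta'=\theta T,\qquad bI+\Delta''=bD,$$

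$$\kappa/\theta=\lambda+\operatorname{tr}\Omega D,\qquad b^2(\lambda+\operatorname{tr}\Omega D^2)=\theta\|T\|_F^2 . \tag{16}$$

When $b=0$, the first equation in (16) defines $\theta$. The second follows from $\kappa b^2=\theta^2\|T\|_F^2+b^2\|I-D\|_F^2$.

*A candidate minimiser.* Write $\kappa$ also for $d/n$. Set $Q=aI+\theta T$ and $\widetilde T=T+Q\Omega$, and define

$$\mathcal R=\Big(\lambda I+\kappa\sum_\mu W_\mu\Omega W_\mu^\top\Big)^{-1},\qquad A^\circ=\kappa\sum_\mu W_\mu\widetilde TW_\mu^\top\,\mathcal R . \tag{17}$$

Let $\mathcal R_\mu$ and $A_\mu$ be the same matrices with sequence $\mu$ omitted. All have bounded operator norm with high probability, by Lemma 1. Writing $W=W_\mu$, we have

$$A^\circ-A_\mu=\kappa\,(W\widetilde T-A^\circ W\Omega)W^\top\mathcal R_\mu . \tag{18}$$

Concentration on the sphere gives $W^\top EW=(\operatorname{tr}E/d)I+o(1)$ for $E=\mathcal R_\mu$, $A_\mu$ and $A_\mu^\top A_\mu$, uniformly in $\mu$. Omitting one sequence changes these normalised traces by $o(1)$.

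Let $r=\operatorname{tr}\mathcal R/d$. The Woodbury identity gives $W^\top\mathcal RW=r(I+\kappa r\Omega)^{-1}+o(1)$. Taking the trace of $\mathcal R\mathcal R^{-1}=I$ yields

$$\lambda r+r\operatorname{tr}\Omega(I+\kappa r\Omega)^{-1}=1+o(1).$$

The left side is increasing in $r$ with slope at least $\lambda$, so $\kappa r\to\theta$ by (16).

Multiplying (18) by $W$ now gives $A^\circ W=(A_\mu W+\theta W\widetilde T)D+o(1)$. Note that $\theta\widetilde TD=\theta T+a(I-D)$. With $a^\circ=a(A^\circ)$ and $b^\circ=b(A^\circ)$, it follows that

$$W^\top A^\circ W=Q+(a^\circ-a)D+o(1),$$

$$W^\top A^{\circ\top}(I-WW^\top)A^\circ W=(b^\circ)^2D^2+o(1). \tag{19}$$

Consider the identity $A^\circ\mathcal R^{-1}=\kappa\sum_\mu W_\mu\widetilde TW_\mu^\top$. Its normalised trace gives

$$(\lambda+\operatorname{tr}\Omega D)(a^\circ-a)=o(1).$$

Its inner product with $A^\circ/d$ then gives

$$(b^\circ)^2(\lambda+\operatorname{tr}\Omega D^2)=\theta\|T\|_F^2+o(1).$$

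Thus $(a^\circ,b^\circ)\to(a,b)$. By (19), the arguments of every $f_j$ at $A^\circ$ converge to those at the minimiser of (15), uniformly in $\mu$. So $\mathcal G(A^\circ)$ converges to the minimum of (15).

Finally, (17) and (19) show that $\nabla\mathcal G(A^\circ)=n^{-1}\sum_\mu E_\mu W_\mu^\top$ with $\max_\mu\|E_\mu\|_F=o(1)$. By Lemma 1, this gradient has Frobenius norm $o(d^{-1/2})$. Since $\mathcal G$ is $(\lambda/d)$-strongly convex, $\|A^*-A^\circ\|_F=o(\sqrt d)$ and $\mathcal G(A^\circ)-\min\mathcal G=o(1)$. ∎

**Step 6. Removing the chunks.** For the functions $f_j$ of Step 4, problem (15) minimises $J^K+\lambda(a^2+b^2)/2$ over operators $\Delta$ between the spaces of step functions, with the coordinates $e$ included.

This restriction loses nothing. Composing $\Delta$ on both sides with the projections onto these spaces reduces its norm and averages $(\eta_t,c_t)$ over chunks. It also removes an independent centred Gaussian term from $\zeta(\psi_t)$. Averaging cannot increase $J^K$, by convexity. Neither can the removal, since $U$ in (5) may be chosen independent of the removed term.

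By (9) and strong convexity, the minimum of (15) and its minimising pair converge, as $K\to\infty$, to those in Result 1.

Take $M^2=2L(0)/\lambda+1$, so that $\widehat A$ and $A^*$ lie in the ball with high probability. Lemma 2, (T1), (T2) and (11) prove the convergence of $\min F_\lambda$.

Next consider the part of the ball where $|(a(A),b(A))-(a,b)|\ge\varepsilon$ or $\|A\|_{\rm op}\ge\varepsilon\sqrt d$. For large $K$, Lemma 2 and strong convexity show that $\mathcal G\ge\min\mathcal G+\lambda\varepsilon^2/4$ there, with high probability. By (T1) and (11), $\widehat A$ lies outside this set. This proves the convergence of the order parameters, and also that $\|\widehat A\|_{\rm op}=o(\sqrt d)$.

For a fresh sequence, Steps 1 and 3 give $w^\top v_i\to m_t$ and $\|v_i\|\to\|\varphi_t\|$. The pair $(w,v_i)$ is orthogonally invariant and independent of $\widehat A$. Moreover $\|\widehat A\|_F^2=O(d)$ and $\|\widehat A^\top\widehat A\|_F^2=o(d^2)$. Chebyshev's inequality gives

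$$w^\top\widehat Av_i\to am_t,\qquad \|\widehat Av_i\|^2\to(a^2+b^2)\|\varphi_t\|^2 .$$

The Gaussian vector $x_i$ is independent of $(w,v_i,\widehat A)$, which gives the stated law. ∎

## B Derivation of the solution boundary, Result 2

### B.1 Above the boundary

Let $\kappa<\kappa_c$. We show that, with high probability and for some $c>0$,

$$F_0^0(A)\ge c\|A\|_F/\sqrt d\qquad\text{for all }A. \tag{20}$$

**Step 1. Coercivity of the limit.** The functional $J^0$ is positively homogeneous and attains its minimum on $\mathcal C_\kappa\cap\{|a|+b=1\}$. The minimum is not zero at a point with $b>0$, by (7). If $b=0$, then $\Delta=0$ and $J^0=\int\mathbb E(\mp\zeta(\varphi_t))_+\,dt>0$. By (9), there is $c_0>0$ such that, for all large $K$,

$$J^{0,K}\ge c_0(|a|+b)\quad\text{on }\mathcal C_\kappa . \tag{21}$$

**Step 2. A linear bound on $\|\psi\|$.** We work with the chunked quantities and omit $K$. Put $X=\zeta(\psi)+\eta\hat g_t$. In (5), take first $U=1/2$ and then $U$ an independent fair Bernoulli variable. This gives

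$$p_j:=\tfrac12\mathbb EX+r_jc+\Psi^0_t\ge0\qquad(j=0,1),$$

where $r_0=\|1^\perp\|/2\le1/2$ and $r_1=(r_0^2+1/4)^{1/2}$. Hence $|c|\le C(p_0+p_1)$. Since $\mathbb E(-X)_+\le\Psi^0_t+|c|$,

$$\mathbb E|X|=\mathbb EX+2\mathbb E(-X)_+\le C(p_0+p_1).$$

We also have $\mathbb E|X|\ge c_1\|\psi\|$, uniformly in $t$ and $K$. Indeed, the law of $X$ depends on $\eta$ and the inner products of $e,\varphi_t,\psi$. These range over a compact set when $\|\psi\|^2+\eta^2=1$.

The variable $X$ is a continuous function of $S$ and finitely many Gaussians, whose joint law has full support. If $X=0$ almost surely, evaluation at the origin gives $\eta g(0)=0$. Then $\eta=0$ and $\psi=0$, a contradiction.

Thus there are linear functionals $l_t$, of uniformly bounded norm, with

$$c_1\|\psi\|\le l_t(\psi,\eta,c)+C\,\Psi^0_t(\psi,\eta,c). \tag{22}$$

By (21), $M'J^{0,K}\ge\int l_t(\psi_t,\eta_t,c_t)\,dt$ on $\mathcal C_\kappa$, for some $M'$ independent of $K$. Apply Lemma 2 to the convex functions $M'\Psi_t^0-l_t$ with an arbitrarily small ridge, and combine the result with (22). Uniformly on the sphere $\|A\|_F=\sqrt d$,

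$$\frac{c_1}n\sum_\mu\int_0^1\|AW_\mu\varphi^K_t\|\,dt\le(M'+C)\,\mathcal G^0(A)+o(1), \tag{23}$$

where $\mathcal G^0$ is (14) for the loss $(-r)_+$ with no ridge.

**Step 3. The states leave no direction unused.** For $x\in\mathbb R^d$, define

$$N_\mu(x)=\sqrt d\int_0^1|x^\top W_\mu\varphi^K_t|\,dt .$$

Lemma 1 gives $n^{-1}\sum_\mu N_\mu(x)\le C\|x\|$ for all $x$.

Fix an integer $p\ge8\kappa$ and divide $[0,1]$ into $p$ equal intervals. The integrals of $\varphi_t$ over these intervals are linearly independent, because $\varphi_t$ vanishes beyond $t$ and $\Phi(t,t)>0$. The same holds for $\varphi^K_t$, uniformly for large $K$.

A $p$-dimensional projection of a uniform vector on the sphere of radius $\sqrt d$ has density bounded by a constant $C_p$. Consequently $\mathbb P(N_\mu(x)\le\varepsilon)\le(C_p\varepsilon)^p$ for unit $x$. For small $\varepsilon$,

$$\mathbb P\Big(\frac1n\sum_\mu N_\mu(x)\le\frac\varepsilon2\Big)\le2^n(C_p\varepsilon)^{2d}.$$

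Take a union bound over an $\varepsilon/(4C)$-net, which has at most $(12C/\varepsilon)^d$ points. For a small $\varepsilon$ independent of $K$, with high probability $n^{-1}\sum_\mu N_\mu(x)\ge\varepsilon\|x\|/4$ for all $x$.

Apply this to $x=A^\top\xi$ and average over a standard Gaussian vector $\xi$. Using $\mathbb E\|A^\top\xi\|\ge\sqrt{2/\pi}\,\|A\|_F$, we find that the left side of (23) is at least $c_1\varepsilon/4$.

So $\mathcal G^0$ is bounded below on the sphere by a positive constant independent of $K$. Statement (T1) and (11), with $K$ large, prove (20).

**Step 4. Conclusion.** By (20), every nonzero $A$ has a negative margin. The logistic objective $F_0$ is therefore strictly convex, and it dominates $F_0^0$. It has a unique minimiser, of norm at most $(\log2/c)\sqrt d$.

Thus $0\le\min F_\lambda-\min F_0\le C\lambda$. Applying Result 1 and letting $\lambda\to0$ gives $\min F_0\to\inf_{\mathcal C_\kappa}J$. Finally, (11) and Jensen's inequality give

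$$F_0(A)\ge L\big(C\|A\|_F/\sqrt d\big), \tag{24}$$

so the limit is positive.

### B.2 Below the boundary

Let $\kappa>\kappa_c$, and choose $(a,1,\Delta)$ with $J^0(a,1,\Delta)=0$ and $\|\Delta\|_{\rm HS}^2<\kappa$. Fix $M>0$ and put

$$\pi_1(s)=M\langle1,\hat g_s\rangle,\qquad \pi_2(s)=M\|1^\perp\|,$$

where $\perp$ refers to $\hat g_s$. Define an operator $\Delta^h$ whose only nonzero components are

$$\Delta^h_j(s)=\frac{\alpha\,\pi_j(s)}{\Phi(s,s)}\,\frac{\mathbf 1_{[s-h,s]}-\mathbf 1_{[s,s+h]}}h,\qquad s\in[h,1-h],\quad j=1,2 .$$

The numbers $\langle\Delta^h_j(s),\varphi_t\rangle$ are uniformly bounded. As $h\to0$, they tend to $\sqrt\alpha\,\pi_j(t)$ for $s=t$, and to zero for $s\ne t$. By dominated convergence and the choice $\Xi=M$ in (6),

$$\limsup_{h\to0}J(0,0,\Delta^h)\le L(M).$$

The supremum in (5) is subadditive, so for every $\theta>0$,

$$J(\theta a,\theta,\theta\Delta+\Delta^h)\le\theta J^0(a,1,\Delta)+J(0,0,\Delta^h)=J(0,0,\Delta^h).$$

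For large $\theta$, the argument on the left belongs to $\mathcal C_\kappa$. Since $M$ is arbitrary, $\inf_{\mathcal C_\kappa}J=0$. Result 1, with $\lambda\to0$, gives $\inf F_0\to0$.

The fraction of misclassified labels is at most $F_0/\log2$. The claim about bounded minimisers follows from (24). ∎

## C Derivation of the storage capacity, Result 3

We prove that $\kappa_c/\alpha\to q=q(\beta)$ in both cases. In this appendix $o(1)$ refers to $\alpha\to\infty$, and constants do not depend on $\alpha$.

**Step 1. Common structure.** Put $\gamma(s)=\Phi(s,s)$. In both cases we can write

$$\sqrt\alpha\,\varphi_t=\gamma(\cdot)\mathbf 1_{[0,t)}+\int_0^tn_r\,dr,$$

where the $L^2$ component of $n_r$ is a bounded function supported on $[0,r)$. The following three properties hold.

- $\gamma$ converges uniformly to a positive continuous function.
- The path $t\mapsto n_t-n_0$ converges uniformly to a continuous path.
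- $\sup_t\|\hat g_t-1\|\to0$.

For linear attention, $\gamma=1$, $n_t=\sqrt\alpha\,(\mathbb ES)e$ and $\hat g_t=1$. For $\beta=0$, equation (3) gives $\langle e,\varphi_t\rangle=0$ and $\|\varphi_t\|=O(\alpha^{-1/2})$. The coefficients $\|g_s\|$ and $\mathbb Eg'(\zeta(\varphi_s))$ in (4) then converge uniformly to $g(0)$ and $g'(0)$. The three properties follow, with $n_t=\partial_t\Phi(t,\cdot)\mathbf 1_{[0,t)}$.

Since $\Psi^0_t$ is homogeneous, we multiply $(\psi_t,\eta_t,c_t)$ by $\sqrt\alpha$ and keep the same names. Take $b=1$. Let $f_t(s)\in\mathbb R^3$ collect the three $L^2$ components of $\psi_t$. Let $\varrho_t\ge\|f_t\|$ be the norm of the part of $\psi_t$ orthogonal to $e$. Write $\Delta(s,r)$ for the kernel of $\Delta$ between the $L^2$ components. Then

$$f_t(s)=(a,0,1)\gamma(s)\mathbf 1_{s<t}+\int_0^tD_r(s)\,dr,\qquad D_r(s)=\gamma(r)\Delta(s,r)+(Bn_r)(s). \tag{25}$$

For fixed $s$, the path $t\mapsto f_t(s)$ jumps by $(a,0,1)\gamma(s)$ at $t=s$. Its first two coordinates just before the jump are $\sqrt\alpha\,(\eta_s,c_s)$.

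**Step 2. The cost of correcting the margins.** Every square-integrable $\Xi$ satisfies

$$\mathbb E\Xi^2-\tfrac12(\mathbb E\Xi)^2=\min_x\{x^2+\mathbb E(\Xi-x)^2\}.$$

If $\Xi\ge\varrho G-mS$, the right side is at least $q\varrho^2$. For $\varrho=1$, equality holds at

$$\Xi_*=\max(x_*,\,G-m_*S),$$

where $(m_*,x_*)$ minimises (8). Here $x_*=\mathbb E(G-m_*S-x_*)_+>0$ and $\mathbb E\Xi_*=2x_*$. Note that $0<q\le1/2$. When $\beta=0$, Jensen's inequality gives $m_*=0$, and integration by parts gives $q=\mathbb P(G>x_*)$.

**Step 3. Lower bound on $\kappa_c$.** Suppose that $J^0(a,1,\Delta)=0$. We may assume $\|\Delta\|_{\rm HS}^2\le\alpha$, since $q\le1/2$.

By (6), for almost every $s$ there is $\Xi\ge-\zeta(\psi_s)$ with $\langle\Xi,\hat g_s\rangle=\eta_s$ and $\|\Xi^\perp\|\le|c_s|$. Step 2 and $\hat g_s\to1$ give

$$c_s^2+\tfrac12\eta_s^2\ge(1-o(1))\,q\varrho_s^2 .$$

Let $Y(s)=|f_{s-}(s)|^2+|f_{s+}(s)|^2$. Considering the three coordinates separately, we get

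$$Y(s)\ge\tfrac12\gamma(s)^2+(2-o(1))\alpha q\varrho_s^2,\qquad Y(s)\ge\tfrac12a^2\gamma(s)^2 . \tag{26}$$

Fix a small $\varepsilon>0$. Divide $[0,1]$ into intervals of a fixed length $h$. Choose $h$ so that, for large $\alpha$, on each interval $\gamma$ varies by a factor at most $1+\varepsilon$ and $n_t$ varies by at most $\varepsilon$.

Fix one interval $I$, and rescale $\varphi$ by a bounded factor so that $\min_I\gamma=1$. Let $\|\Delta\|_I^2$ be the integral of $|\Delta(s,t)|^2$ over $s\in[0,1]$ and $t\in I$.

For $r\in[(1-\varepsilon)h/2,\,h/2]$, let $I_r$ be the concentric interval of half-length $r$, and put $\Sigma(r)=\int_{I_r}\varrho_t^2\,dt$. Then $\Sigma'(r)$ is the sum of the values of $\varrho^2$ at the two endpoints.

For each $s\in I_r$, integrate $\partial_t|f_t(s)|^2$ from each endpoint to $s$. Then integrate over $s$. For every $\Lambda>0$ this gives

$$\int_{I_r}Y\le\Sigma'+\Lambda\Sigma+\frac1\Lambda\int_{I_r}\|D_t\|^2dt . \tag{27}$$

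To bound the last integral, split $D_t$ into its time average over $I_r$ and the remainder. By (25), the average contributes at most $C_h(\Sigma'+a^2+1)$. The remainder has no larger norm than $D_t-Bn_{t_0}$ for a fixed $t_0\in I$. Since $\|B\|_{\rm op}\le|a|+1+\sqrt\alpha$,

$$\int_{I_r}\|D_t\|^2dt\le(1+C\varepsilon)\|\Delta\|_I^2+C\varepsilon h\alpha+C_h(\Sigma'+a^2+1). \tag{28}$$

Average the two bounds in (26) with weights $1-\varepsilon$ and $\varepsilon$. For large $\alpha$,

$$\int_{I_r}Y\ge(1-\varepsilon)^2\Big(\frac h2+2\alpha q\Sigma\Big)+\frac{\varepsilon h}4a^2 . \tag{29}$$

Take $\Lambda=2(1-3\varepsilon)\alpha q$. Suppose that $\|\Delta\|_I^2\le(1-C'\varepsilon)h\alpha q$, with $C'$ a sufficiently large constant. Then (27)–(29) give, for large $\alpha$,

$$\Sigma'(r)\ge c\,(\alpha\Sigma(r)+a^2+1),$$

with $c>0$ depending only on $\varepsilon$, $h$ and the model. This holds on an interval of $r$ of length $\varepsilon h/2$. Hence $\Sigma(h/2)/(a^2+1)$ is exponentially large in $\alpha$.

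This is impossible, because $\varrho_t^2\le\alpha\|B\|_{\rm op}^2\|\varphi_t\|^2\le C\alpha(a^2+\alpha)$. So $\|\Delta\|_I^2>(1-C'\varepsilon)h\alpha q$ on every interval. Summing over the intervals and letting $\varepsilon\to0$ proves $\liminf\kappa_c/\alpha\ge q$.

**Step 4. Upper bound on $\kappa_c$.** We prescribe the path $\psi_t$ and then solve for $\Delta$.

We need a sufficient condition for zero loss. If $\Xi_0\ge-\zeta(\psi)$, then the same holds for $\Xi_0+\delta$ with any constant $\delta\ge0$. Since $\hat g_t\to1$, formula (6) gives the following for large $\alpha$.

- **(Z)** $\Psi^0_t(\psi,\eta,c)=0$ whenever both $\eta-\mathbb E\Xi_0$ and $c-\operatorname{sd}(\Xi_0)$ exceed a fixed positive fraction of $\|\Xi_0\|+|\eta|$.

Fix $\varepsilon>0$ and set

$$\bar\varrho^2=\frac1{4\alpha q},\qquad \nu=2\alpha q(1+\varepsilon)^2,\qquad (y_1,y_2)=\sqrt\alpha\,\bar\varrho\,\big(\mathbb E\Xi_*,\operatorname{sd}\Xi_*\big),\qquad a=-y_1 .$$

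By Step 2, $y_1^2+2y_2^2=1/2$. With $\chi(t)=\min(1,\nu t)$, take

$$f_t(s)=\gamma(s)e^{-\nu|t-s|}\Big[(a,0,1)\mathbf 1_{s<t}+\chi(t)\,(y_1,y_2,-\tfrac12)\Big],\qquad \langle e,\psi_t\rangle=\frac{\chi(t)\,m_*\bar\varrho}{1+\varepsilon/2}.$$

Set the remaining scalar coordinate of $\psi_t$ to zero. Recall that either $m_*=0$ or $\gamma=1$. This path starts at zero and has the jumps required by (25).

For $t\ge1/\nu$, the bracket takes two values, one on each side of $s=t$. Their squared norms sum to $y_1^2+2y_2^2+1/2=1$. Therefore

$$\varrho_t\le(1+o(1))\frac{\gamma(t)\bar\varrho}{1+\varepsilon},\qquad (\eta_t,c_t)=\gamma(t)\bar\varrho\,\big(\mathbb E\Xi_*,\operatorname{sd}\Xi_*\big).$$

Adding independent Gaussian noise to $\zeta(\psi_t)$ cannot decrease $\Psi_t^0$. We may thus raise $\varrho_t$ to $\gamma(t)\bar\varrho/(1+\varepsilon/2)$ and apply (Z), with $\Xi_0$ equal to this number times $\Xi_*$. This gives $\Psi^0_t=0$ for $t\ge1/\nu$.

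From now on let $D_t$ denote the derivative of all coordinates of $\psi_t$ away from the jumps. Direct integration gives

$$\int_0^1\frac{\|D_t\|^2}{\gamma(t)^2}\,dt\le(1+o(1))\frac\nu2+O(1). \tag{30}$$

For $t<1/\nu$, the quantities $\|\psi_t\|$, $\eta_t$ and $c_t$ lie in $[0,C\sqrt t]$. To handle these times, add to $f_t(s)$ the function

$$M\sqrt\alpha\;\omega(t)\Big(1-\frac{|s-t|}{\delta t}\Big)_+(1,1,0).$$

Here $\omega(t)=\sqrt t$ up to $1/\nu$, after which $\omega$ decreases linearly to zero at $2/\nu$ and stays there.

This addition increases $\eta_t$ and $c_t$ by $M\omega(t)$. Its norm is at most $M\omega(t)/8$ for a small constant $\delta$. For a large constant $M$, condition (Z) with $\Xi_0=|\zeta(\psi_t)|$ gives $\Psi^0_t=0$ for $t\le1/\nu$.

On $[1/\nu,2/\nu]$ the addition alone satisfies (Z), so subadditivity preserves $\Psi^0_t=0$. Its derivative contributes at most

$$C\alpha\int_0^{2/\nu}\Big(\omega'(t)^2\,t+\frac{\omega(t)^2}t\Big)dt=O(1)$$

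to the squared norm. So (30) remains valid.

It remains to realise this path by an operator. Choose $\Delta e$ so that $Be=0$, at a cost $a^2+1=O(1)$. Let $N$ be the operator on $L^2[0,1]$ with kernel $n_r(s)/\gamma(r)$, and let $\mathcal D:L^2[0,1]\to\mathcal K$ have kernel $D_r/\gamma(r)$. On $L^2[0,1]$, equation (25) becomes

$$\Delta(I+N)=\mathcal D-(aI,0,I)N .$$

The operator $N$ is a Volterra operator with bounded kernel. Hence $I+N$ is invertible, and $(I+N)^{-1}-I$ has bounded Hilbert–Schmidt norm.

Also $\|\mathcal D\|_{\rm op}=O(1)$. For the part with kernel $O(\nu e^{-\nu|t-s|})$ this is Schur's test, and the other parts have bounded Hilbert–Schmidt norm. It follows that $\|\Delta\|_{\rm HS}\le\|\mathcal D\|_{\rm HS}+O(1)$.

By (30), we have found $\Delta$ with $J^0(a,1,\Delta)=0$ and

$$\|\Delta\|_{\rm HS}^2\le(1+\varepsilon)^2\alpha q+o(\alpha).$$

Letting $\varepsilon\to0$ gives $\limsup\kappa_c/\alpha\le q$. Together with Step 3, this proves $\tau_c=\alpha/\kappa_c\to1/q$. ∎
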